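\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\ConvFDD}{\overset{f.d.d.}{\longrightarrow}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}

\title{Multilinear polynomial-form processes with arbitrary filters:\\ independence and tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Several multilinear polynomial-form filters are applied to one centered i.i.d.\ sequence $\{\epsilon_i\}$ with finite variance. Under power-law assumptions on the coefficients, Bai and Taqqu showed that the Brownian limits of the components of order at least two are independent of the long-memory limits. We allow arbitrary square-summable coefficients, and assume only that the variance of each partial sum is regularly varying and grows at least linearly. The outcome then depends on the parity of the order. A component of even order whose variance has index one always converges to a Brownian motion, independent of all components whose variance has a larger index. In every odd order $k\ge3$, a component with asymptotically linear variance can have a Brownian limit which is correlated with a long-memory limit. For components of order at least two with asymptotically linear variance, a Parseval identity is necessary and sufficient for independence from all components with superlinear variance. We also show that $x^2(\log x)^2P(|\epsilon_0|>x)\to0$ implies tightness whenever the variance is asymptotically linear, and that in every odd order $k\ge3$ there is a filter for which this condition is necessary. In order two, finite variance does not imply tightness, even when the covariances are absolutely summable.
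\end{abstract}

\section{Introduction}
Let $\{\epsilon_i\}$ be i.i.d.\ with mean $0$ and variance $1$. A real sequence $a=\{a_i,\,i\ge1\}$ with $\sum a_i^2<\infty$ will be called a \emph{filter}. Besides the linear process $\sum_i a_i\epsilon_{n-i}$, a filter generates a \emph{multilinear polynomial-form process} of each \emph{order} $k\ge1$:
\begin{equation}\label{eq:X}
X(n)=\sum_{1\le i_1<\dots<i_k<\infty}a_{i_1}\cdots a_{i_k}\,\epsilon_{n-i_1}\cdots\epsilon_{n-i_k}.
\end{equation}
We write
\begin{equation}\label{eq:Y}
S_N=\sum_{n=1}^NX(n),\qquad A(N)^2=\Var(S_N),\qquad Y_N(t)=S_{[Nt]}/A(N).
\end{equation}
When $a_i$ behaves like a power of $i$, the limit of $Y_N$ is a Brownian motion under \emph{short-range dependence} (SRD) and a Hermite process under \emph{long-range dependence} (LRD); see \cite{GKS}.

Bai and Taqqu \cite{BT} considered vectors of such processes, built from the same noise with different filters and orders. Their SRD filters satisfy $|a_i|\le ci^{d-1}$ with $d<\frac12(1-\frac1k)$, and their LRD filters are regularly varying. They proved that the limits of the SRD components of order $k\ge2$ are independent of the limits of the linear and LRD components. They also proved tightness in $D[0,1]$ in four special SRD cases, one of which requires $\sum|a_i|<\infty$ and a finite fifth moment. The analogous independence for functions of one Gaussian sequence with regularly varying covariance was conjectured in \cite{BTg} and proved by Nourdin, Nualart and Peccati \cite{NNP}, building on \cite{NR}. More general kernels with power-type behavior are treated in \cite{BTh}.

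These results suggest two questions. Does the independence follow from the difference between short and long memory, or does it rely on the power-law shape of the filters? And how much must be assumed about the noise to get tightness when nothing is assumed about that shape? General theorems on Wiener chaos do not decide the first question. They give independence when the Gaussian limit comes from the chaos of strictly higher order (see, e.g., \cite{Tu}), and otherwise leave a contraction to be estimated.

We treat arbitrary filters, assuming only that $A(N)^2$ is regularly varying and grows at least linearly. The results are as follows.
\begin{enumerate}[a)]
\item In \emph{even} order, if $A(N)^2/N$ is slowly varying, the limit is a Brownian motion, and it is independent of all components, of any order, whose variance has index greater than one (Theorem \ref{Thm:mixed}).
\item In every \emph{odd} order $k\ge3$ this fails, even when $A(N)^2\sim\sigma^2N$ and the limit is Brownian (Theorem \ref{Thm:odd}). The division in \cite{BT} between $k=1$ and $k\ge2$ thus becomes a division between odd and even orders.
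\item When $k\ge2$ and $A(N)^2\sim\sigma^2N$, independence from all components with superlinear variance is equivalent to a Parseval identity for the filter (Theorem \ref{Thm:crit}).
\item When $A(N)^2\sim\sigma^2N$, and also in case a), the condition $x^2(\log x)^2P(|\epsilon_0|>x)\to0$ gives tightness. For the odd-order filters in b) it is necessary as well. In order two, tightness can fail under finite variance and absolutely summable covariances (Theorem \ref{Thm:weak}).
\end{enumerate}
For Hermite polynomials of a Gaussian sequence, the univariate limit in a) is due to Breuer and Major \cite{BM}; the new assertion is the independence. The construction in b) uses spectral mass away from the origin, whose effect on nonlinear functionals goes back to \cite{Ro,GS}. For linear processes, it is known that finite variance may not suffice for the invariance principle \cite{WW}.

Section \ref{sec:pre} collects facts about kernels and polynomial forms. The theorems are stated in Section \ref{sec:res} and proved in Section \ref{sec:proof}.

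\section{Preliminaries}\label{sec:pre}
We first define the types of memory, using only the variance.

\begin{Def}
The process (\ref{eq:X}) is \emph{admissible with exponent $H$} if $A(N)^2$ is regularly varying with index $2H$ and $\liminf_N A(N)^2/N>0$. It is \emph{LRD} if moreover $H>1/2$. It is \emph{diffusive} if $A(N)^2\sim\sigma^2N$ with $0<\sigma<\infty$.
\end{Def}
For an admissible process, $\|Y_N(t)-Y_N(s)\|_2\to|t-s|^H$. By a diagonal argument, any subsequence of a vector of such $Y_N$ has a further subsequence converging in finite-dimensional distributions. We call these limits \emph{limit points}.

The circle $\T=\mathbb R/2\pi\Z$ carries its normalized Lebesgue measure, and $|x|$ is the distance from $x$ to $0$. Put $a_i=0$ for $i\le0$, and
\[
\hat a(\lambda)=\sum_na_ne^{-\ii n\lambda},\qquad f=|\hat a|^2,\qquad r(n)=\sum_ia_ia_{i+n},\qquad D_N(x)=\sum_{n=1}^Ne^{\ii nx}.
\]
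The convolution power $f^{*k}$ has Fourier coefficients $r(n)^k$.

A \emph{kernel} of order $k$ is an element $h$ of $\ell^2(\Z^k)$, with norm $\|h\|$. Setting it to zero on the diagonals $\{i_p=i_q\}$, $p\ne q$, gives $h^\circ$. Let $Th(i_1,\dots,i_k)=h(i_1+1,\dots,i_k+1)$ and $\Sigma_N=T+\dots+T^N$. For a real symmetric kernel vanishing on the diagonals, let $Q_k(h)=\sum h(i_1,\dots,i_k)\epsilon_{-i_1}\cdots\epsilon_{-i_k}$. Then $\E Q_k(h)^2=k!\|h\|^2$ and
\[
S_N=\frac1{k!}Q_k\big(\Sigma_N(a^{\otimes k})^\circ\big).
\]
The operator $\Sigma_N$ multiplies Fourier transforms by $D_N(\lambda_1+\dots+\lambda_k)$, so
\begin{equation}\label{eq:spec}
\|\Sigma_N(u_1\otimes\dots\otimes u_k)\|^2=\int_\T|D_N|^2\;|\hat u_1|^2*\dots*|\hat u_k|^2.
\end{equation}

\begin{Def}
Let $\|h\|_*=\sup_NN^{-1/2}\|\Sigma_Nh\|$. A kernel is \emph{local} if it is a limit in $\|\cdot\|_*$ of finitely supported kernels.
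\end{Def}
For local $h$, the ratio $\|\Sigma_Nh\|^2/N$ converges, since it does so when $h$ has finite support.

\begin{Pro}\label{Pro:local}
Let $k\ge2$ and $h=u_1\otimes\dots\otimes u_k$ with $u_p\in\ell^2(\Z)$.
\begin{enumerate}[(a)]
\item If some $\hat u_p$ is bounded, then $h$ is local and $\|h\|_*\le\|\hat u_p\|_\infty\prod_{q\ne p}\|u_q\|$.
\item The diagonal part $h-h^\circ$ is always local.
\item If $g$ has finite support, then $\sum_{n\in\Z}|\langle g,T^nh\rangle|\le\|g\|_{\ell^1}\prod_p\|u_p\|$.
\end{enumerate}
\end{Pro}
\begin{proof}
The inequality in (a) follows from (\ref{eq:spec}), and it holds for $k=1$ too. It allows us to truncate the $u_q$, $q\ne p$. These then have bounded transforms, so we can truncate $u_p$ as well.

The restriction of $h$ to $\{i_1=i_2\}$ is identified with $(u_1u_2)\otimes u_3\otimes\dots\otimes u_k$, and $\|\widehat{u_1u_2}\|_\infty\le\|u_1\|\|u_2\|$. The diagonals are invariant under $T$. Hence $\|h-h^\circ\|_*\le C\prod\|u_p\|$, and truncating the $u_p$ gives (b). Part (c) is the Cauchy--Schwarz inequality.
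\end{proof}

Since $\Sigma_Nh^\circ$ and $\Sigma_N(h-h^\circ)$ are orthogonal, part (b) gives, for some $c\ge0$,
\begin{equation}\label{eq:V}
V(N):=\int_\T|D_N|^2f^{*k}=\sum_{|n|<N}(N-|n|)r(n)^k=k!A(N)^2+cN+o(N).
\end{equation}
For an admissible process, $V(N)$ is therefore comparable to $A(N)^2$ and is regularly varying with the same index.

Next we consider moments. Let $\iota(h)=\sup_i\|h(i,\cdot)\|^2$. The first bound below is the argument used for linear processes in \cite[Theorem 18.6.5]{IL}.

\begin{Pro}\label{Pro:mom}
Let $h$ be real, symmetric and zero on the diagonals. Then
\begin{equation}\label{eq:inf}
\iota(\Sigma_Nh)\le4\|h\|\,\|\Sigma_Nh\|.
\end{equation}
If $Q_k(h)$ is evaluated at independent centered variables with variances at most $1$ and fourth moments at most $\kappa$, then
\begin{equation}\label{eq:four}
\E Q_k(h)^4\le C_k\big(\|h\|^4+\kappa^k\iota(h)^{1/2}\|h\|^3\big).
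\end{equation}
\end{Pro}
\begin{proof}
Put $g=\Sigma_Nh$. The sequence $\|g(i,\cdot)\|^2$ vanishes at infinity and has total variation at most $2\|g\|\|Tg-g\|\le4\|g\|\|h\|$. This is (\ref{eq:inf}).

In the expansion of $\E Q_k(h)^4$, every index must occur in at least two of the four factors. By repeated use of the Cauchy--Schwarz inequality, any such sum of products is at most the product of the $\ell^2$ norms of the factors. The patterns in which every index occurs exactly twice thus contribute $O(\|h\|^4)$. In any other pattern, fix an index $i$ which occurs at least three times. The moments are at most $\kappa^k$, and the sum is at most $\sum_i\|h(i,\cdot)\|^3\|h\|\le\iota(h)^{1/2}\|h\|^3$.
\end{proof}

A bounded sequence of kernels $h_N$ of order $k$ is \emph{primitive} if, for each $1\le s<k$, its norm as an operator from $\ell^2(\Z^s)$ to $\ell^2(\Z^{k-s})$ tends to $0$. The term is taken from \cite{As}; see also \cite{HMP}. We write $h\otimes_sg$ for the contraction over $s$ pairs of indices. The next proposition combines standard tools, in the spirit of \cite{NR,NNP}.

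\begin{Pro}\label{Pro:ind}
The family $\{Q_k(h)^2:\|h\|\le1\}$ is uniformly integrable. Moreover, let $\{h_{j,N}\}_j$ and $\{g_{l,N}\}_l$ be finitely many bounded sequences of real symmetric kernels, zero on the diagonals, along which $\iota\to0$. Suppose that each $h_{j,N}$ is primitive, of order $k_j$, and that $\|h_{j,N}\otimes_{k_j}g_{l,N}\|\to0$ whenever $g_{l,N}$ has order at least $k_j$. Then, in every joint subsequential limit, the vector $(Q(h_{j,N}))_j$ is Gaussian and independent of $(Q(g_{l,N}))_l$.
\end{Pro}
\begin{proof}
Truncate $\epsilon_i$ at a high level, then center and normalize it. If $\theta$ is the correlation between the old and new variables, then $Q_k(h)$ changes by $2k!(1-\theta^k)\|h\|^2$ in mean square, and $\theta$ is as close to $1$ as we wish. Together with (\ref{eq:four}), this gives uniform integrability, and it reduces the rest to bounded noise.

For bounded noise, the invariance principle \cite[Theorem 3.18]{MOO} says that replacing the noise by standard Gaussian variables changes the characteristic function of a multilinear polynomial of bounded degree and variance, at a fixed point, by $O(\iota^{1/2})$. So we may take the noise Gaussian, and $Q_k$ is then the multiple integral $I_k$.

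Let $F=\sum c_jI(h_{j,N})$, $G=\sum c_l'I(g_{l,N})$ and $u=\sum c_jk_j^{-1}\mathrm DI(h_{j,N})$, where $\mathrm D$ is the Malliavin derivative. Recall from \cite{NP} that $\E[F\Phi]=\E\langle u,\mathrm D\Phi\rangle$, and that $\langle\mathrm DI(h),\mathrm DI(g)\rangle$ is a linear combination of the integrals of the symmetrized contractions $h\otimes_sg$, $s\ge1$. If $h$ is primitive and $s$ is less than its order, then $\|h\otimes_sg\|\to0$ for every bounded sequence $g$. Hence $\langle u,\mathrm DF\rangle-\E F^2$ and $\langle u,\mathrm DG\rangle$ tend to $0$ in $L^2$. The function $\psi(t)=\E e^{\ii tF+\ii G}$ therefore satisfies $\psi'(t)=-t\,\E[F^2]\psi(t)+o(1)$ uniformly on $[0,1]$, and $\psi(1)=e^{-\E F^2/2}\E e^{\ii G}+o(1)$.
\end{proof}
By (\ref{eq:inf}), the condition $\iota\to0$ holds for the kernel of $Y_N(t)$ whenever the process is admissible.

\section{Multivariate convergence results}\label{sec:res}
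All processes below are built from the same $\{\epsilon_i\}$. Unless stated otherwise, its law is arbitrary with mean $0$ and variance $1$.

\begin{Thm}\label{Thm:crit}\textbf{Diffusive case.}
Let $X$ be diffusive, of order $k\ge2$. The following are equivalent.
\begin{enumerate}[(a)]
\item The Parseval identity
\begin{equation}\label{eq:P}
\lim_{N\to\infty}\sum_{|n|<N}\Big(1-\frac{|n|}N\Big)r(n)^k=\int_{\T^{k-1}}f(\lambda_1)\cdots f(\lambda_{k-1})f(\lambda_1+\dots+\lambda_{k-1})\,d\lambda
\end{equation}
holds.
\item The kernel $a^{\otimes k}$ is local.
\item For every admissible $X'$ with $A'(N)^2/N\to\infty$, the two components of every limit point of $(Y_N,Y_N')$ are independent.
\end{enumerate}
Under these conditions, $Y_N$ converges in finite-dimensional distributions to standard Brownian motion.
\end{Thm}

\begin{Rem}
The limit in (\ref{eq:P}) exists by (\ref{eq:V}). For even $k$ the identity is automatic, because it is Parseval's formula for $f^{*k/2}$. It also holds if $f\in L^{k/(k-1)}$, since $f^{*k}$ is then continuous. Finally, $\|h\|_*^2\le\sum_n\langle|h|,T^n|h|\rangle$, so dominated convergence gives (b) whenever $\sum_n(\sum_i|a_ia_{i+n}|)^k<\infty$. This covers the SRD filters of \cite{BT}.
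\end{Rem}

In even order, we can also allow $A(N)^2/N$ to tend slowly to infinity.

\begin{Thm}\label{Thm:mixed}\textbf{Mixed case.}
Let $\mathbf Y_N=(\mathbf Y_{N,S_1},\mathbf Y_{N,S_2},\mathbf Y_{N,L})$ be a finite vector of normalized sums (\ref{eq:Y}) of admissible processes, where
\begin{itemize}
\item the components in $S_1$ have order one and exponent $1/2$;
\item each component in $S_2$ either has even order and exponent $1/2$, or is diffusive, of order at least two, and satisfies (\ref{eq:P});
\item the components in $L$ are LRD, of any orders.
\end{itemize}
Then in every limit point $(\mathbf W,\mathbf B,\mathbf Z)$ of $\mathbf Y_N$, the process $\mathbf B$ is Gaussian, its components are standard Brownian motions, and it is independent of $(\mathbf W,\mathbf Z)$.
\end{Thm}

\begin{Rem}
The partial sums of the noise itself may be included in $S_1$. If $\mathbf Y_{N,S_2}$ and $(\mathbf Y_{N,S_1},\mathbf Y_{N,L})$ converge separately, the theorem gives their joint convergence. For arbitrary filters we do not assert that these blocks converge, nor that $\mathbf Z$ is a Hermite process.
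\end{Rem}

\begin{Thm}\label{Thm:odd}\textbf{Odd order case.}
For every odd $k\ge3$ there is a filter $a$ whose process $X$ of order $k$ is diffusive and has the following property. For every $H\in(1/2,1)$ there is an LRD process $X'$ of order $k$ such that
\[
(Y_N,Y_N')\ConvFDD(B,B_H),
\]
where $B$ is a standard Brownian motion, $B_H$ is a standard fractional Brownian motion, the pair is jointly Gaussian, and for some $c>0$,
\begin{equation}\label{eq:cross}
\Cov(B(s),B_H(t))=c\big(s^{H+1/2}+t^{H+1/2}-|t-s|^{H+1/2}\big).
\end{equation}
The filters do not depend on the law of the noise.
\end{Thm}

We turn to weak convergence. Here \emph{tight} means tight in $D[0,1]$ with continuous limit points. Consider the condition
\begin{equation}\label{eq:tail}
\lim_{x\to\infty}x^2(\log x)^2P(|\epsilon_0|>x)=0.
\end{equation}

\begin{Thm}\label{Thm:weak}\textbf{Tightness in $D[0,1]$.}
\begin{enumerate}
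\item Assume (\ref{eq:tail}). If $X$ is diffusive, or admissible of even order with exponent $1/2$, or LRD, then $Y_N$ is tight. In particular, the vector in Theorem \ref{Thm:mixed} is tight if its components in $S_1$ are diffusive.
\item For every odd $k\ge3$, the filter $a$ in Theorem \ref{Thm:odd} can be chosen so that $Y_N$ converges weakly in $D[0,1]$ to Brownian motion if and only if the noise satisfies (\ref{eq:tail}).
\item There are a filter and a noise with mean $0$ and variance $1$ such that the process of order two is diffusive and has absolutely summable covariances, but $Y_N$ is not tight.
\end{enumerate}
\end{Thm}

\begin{Rem}
Two questions remain open. We do not know whether absolute summability of the covariances implies (\ref{eq:P}) in odd order; the process in Theorem \ref{Thm:odd} is only shown to be diffusive. In even order, we do not know whether (\ref{eq:tail}) can be weakened, although part 3 shows that in order two it cannot be dropped.
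\end{Rem}

\section{Proofs for the multivariate convergence results}\label{sec:proof}
The letters $c$ and $C$ denote positive constants which may change from line to line.

\subsection{Diffusive case}
\begin{Lem}\label{Lem:loc}
Let $h$ be local, of order $k\ge2$, and let $s,t>0$. Then $N^{-1/2}\Sigma_{[Ns]}h$ is primitive. If $X'$ is admissible, with filter $b$, order $l\ge k$ and $A'(N)^2/N\to\infty$, then
\[
\|\Sigma_{[Ns]}h\otimes_k\Sigma_{[Nt]}(b^{\otimes l})^\circ\|=o\big(\sqrt N A'(N)\big).
\]
\end{Lem}
\begin{proof}
By approximation we may assume that $h$ has finite support. Viewed as a matrix, $\Sigma_{[Ns]}h$ then has bounded absolute row and column sums, and hence bounded operator norm. This proves the first claim.

For the second, Proposition \ref{Pro:local}(b) lets us replace $(b^{\otimes l})^\circ$ by $b^{\otimes l}$. The contraction becomes $\sum_{n\le Nt}c_nT^nb^{\otimes(l-k)}$, where $|c_n|\le C$ by Proposition \ref{Pro:local}(c). Its norm is $O(N)$.
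\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:crit}]
Let $F_N=|D_N|^2/N$ be the Fej\'er kernel. A convolution of $k\ge2$ integrable functions, one of them bounded, is continuous. For such functions,
\begin{equation}\label{eq:fejer}
\int_\T F_N\;\varphi_1*\dots*\varphi_k\longrightarrow\varphi_1*\dots*\varphi_k(0).
\end{equation}
Write $f^{*k}(0)$ for the integral in (\ref{eq:P}), and put $f_M=f1_{\{f>M\}}$. Relation (\ref{eq:fejer}) applies to each term of $f^{*k}-f_M^{*k}$. By monotone convergence in $M$, we find that $f^{*k}(0)<\infty$ and
\[
\rho:=\lim_N\frac{V(N)}N-f^{*k}(0)=\lim_{M\to\infty}\lim_{N\to\infty}\int_\T F_Nf_M^{*k}\ge0.
\]

\emph{(a) implies (b).} Let $\hat u_M=\hat a1_{\{f>M\}}$. The kernel $a^{\otimes k}-u_M^{\otimes k}$ is local by Proposition \ref{Pro:local}(a). For each $N$, the integral $\int F_Nf_M^{*k}$ decreases to $0$ as $M\to\infty$. If $\rho=0$, this convergence is uniform in $N$. That is, $\|u_M^{\otimes k}\|_*\to0$.

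\emph{(b) implies (c).} The kernel $(a^{\otimes k})^\circ$ is local, so Lemma \ref{Lem:loc} and Proposition \ref{Pro:ind} apply. They also show that the limit points of $Y_N$ are Gaussian. Their increments have variance $|t-s|$, so they are Brownian motions.

\emph{(c) implies (a).} Suppose that $\rho>0$. We construct $X'$ by amplifying the part of the filter responsible for $\rho$.

Let $\nu_N$ be the measure on $\T^k$ with density $F_N(\sum\lambda_p)\prod f(\lambda_p)$. Let $\nu_\infty$ be the measure on $\{\sum\lambda_p=0\}$ with density $\prod f(\lambda_p)$. These measures have bounded masses and absolutely continuous marginals. Denote by $\|\cdot\|_{(N)}$ the $L^{2k}$ norm for the one-dimensional marginal of $\nu_N$, where $1\le N\le\infty$.

Let $w$ be the outer function in the variable $e^{-\ii\lambda}$ with modulus $\min(1,M/f)$ and positive mean. Its coefficients are real, $|w|\le1$, and $|w|f\le M$. Its mean $\exp\int\log\min(1,M/f)$ tends to $1$ as $M\to\infty$, so $w\to1$ in measure. Starting from $N_0=1$, we can therefore choose in turn such functions $w_j$ and integers $N_j\ge2N_{j-1}$ so that, with $\pi_j=\prod_{p=1}^k(1-w_j(\lambda_p))$,
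\begin{align}
&\|1-w_j\|_{(N)}\le2^{-j}&&\text{for }N\le N_{j-1}\text{ and }N=\infty,\label{eq:w1}\\
&\|w_l-w_j\|_{(N)}\le2^{2-l}&&\text{for }N\ge N_j,\ l\le j,\label{eq:w2}\\
&\Big|\int\pi_j\,d\nu_N-\rho\Big|+\Big|\int|\pi_j|^2d\nu_N-\rho\Big|\le C2^{-j}&&\text{for finite }N\ge N_j.\label{eq:w3}
\end{align}
Indeed, (\ref{eq:w1}) holds for large $M$. Relation (\ref{eq:fejer}) gives $\|w_l-w_j\|_{(N)}\to\|w_l-w_j\|_{(\infty)}$, which yields (\ref{eq:w2}). Every term in the expansions of $1-\pi_j$ and $1-|\pi_j|^2$ contains a factor $w_j$ or $\bar w_j$. So (\ref{eq:fejer}) also gives $\int\pi_j\,d\nu_N\to\rho+\int\pi_j\,d\nu_\infty$, and similarly for $|\pi_j|^2$. This yields (\ref{eq:w3}).

Put $m=\sum_{j\ge1}(1-w_j)$ and $\hat b=m\hat a$. By (\ref{eq:w1}) with $N=1$, the series for $\hat b$ converges in $L^2$, so $b$ is a filter. Define $j=j(N)$ by $N_j\le N<N_{j+1}$. This is a slowly varying function of $N$ tending to infinity. By (\ref{eq:w1}) and (\ref{eq:w2}), $\|m-j(1-w_j)\|_{(N)}\le C$. H\"older's inequality then gives
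\[
\Big\|\prod_{p=1}^km(\lambda_p)-j^k\pi_j\Big\|_{L^2(\nu_N)}\le Cj^{k-1}.
\]
With (\ref{eq:w3}), we obtain
\[
\|\Sigma_Nb^{\otimes k}\|^2\sim\rho j^{2k}N,\qquad\langle\Sigma_Na^{\otimes k},\Sigma_Nb^{\otimes k}\rangle\sim\rho j^kN.
\]
Removing the diagonals changes both quantities by $O(N)$. So the process $X'$ of order $k$ with filter $b$ is admissible, $A'(N)^2/N\to\infty$, and $\Cov(Y_N(1),Y_N'(1))\to(\rho/(k!\sigma^2))^{1/2}>0$. By uniform integrability, this covariance persists in every limit point, and (c) fails.
\end{proof}

\subsection{Mixed case}
Let $K_M(x)=M^2/(1+M^2|x|^2)$. For $M\le N$ we have the elementary bounds
\begin{equation}\label{eq:K}
c|D_M|^2\le K_M\le\frac CM\sum_{n=1}^M|D_n|^2,\qquad K_M(x)K_N(y)\le2N^2K_M(x+y).
\end{equation}
By (\ref{eq:V}) and regular variation, an admissible process of order $k$ therefore satisfies, for large $M$,
\begin{equation}\label{eq:KA}
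\int_\T K_Mf^{*k}\le CA(M)^2.
\end{equation}

\begin{Lem}\label{Lem:even}
Let $X$ be admissible, of even order $k$ and exponent $1/2$, and let $s,t>0$. Then $\Sigma_{[Ns]}a^{\otimes k}/A(N)$ is primitive. If $X'$ is LRD, with filter $b$ and order $l\ge k$, then
\[
\|\Sigma_{[Ns]}a^{\otimes k}\otimes_k\Sigma_{[Nt]}b^{\otimes l}\|=o\big(A(N)A'(N)\big).
\]
\end{Lem}
\begin{proof}
Put $L(N)=\sum_{|n|\le N}r(n)^k$. The terms are nonnegative, so $V(N)/N\le L(N)\le V(RN)/((R-1)N)$ for every integer $R\ge2$. Hence $L(N)\sim V(N)/N$ is slowly varying, and $NL(N)$ is comparable to $A(N)^2$.

For $0<p<k$, split the sum at $|n|=\delta N$ and apply H\"older's inequality to each part. Since $L(N)-L(\delta N)=o(L(N))$, we get
\[
\sum_{|n|\le N}|r(n)|^p=o\big(N^{1-p/k}L(N)^{p/k}\big).
\]
The squared operator norm of $\sum_{n\le N}T^na^{\otimes p}\otimes T^na^{\otimes(k-p)}$ is at most the product of the norms of the Gram matrices $(r(n-n')^p)$ and $(r(n-n')^{k-p})$. This is $o(NL(N))$, which proves the first claim.

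For the second claim, let $g=|\hat b|^2$, let $r'$ be its Fourier coefficients, and let $H>1/2$ be the exponent of $X'$. Fix a large $R$. Split the Fourier transform of $\Sigma_{[Ns]}a^{\otimes k}$ according to the size of $x=\lambda_1+\dots+\lambda_k$. By (\ref{eq:KA}), the part where $|x|>R/N$ has squared norm at most
\[
C\int K_{[N/R]}f^{*k}\le CA(N)^2/R
\]
for large $N$. Its contraction has norm at most $CR^{-1/2}A(N)A'(N)$.

Let $\Delta$ be the squared norm of the contraction of the other part. For $|x|\le R/N$ we have $|D_{[Ns]}(x)|\le CN$ and $|D_{[Nt]}(x+y)|^2\le C_RK_N(y)$. With $g^{*0}$ denoting the unit mass at $0$, it follows that
\[
\Delta\le C_RN^2\Big(\int_{|x|\le R/N}|\hat a\hat b|^{*k}\Big)^2\int K_N\,g^{*(l-k)}.
\]
Since $k$ is even, we can group $|\hat a|$ in half of the variables with $|\hat b|$ in the other half. The Cauchy--Schwarz inequality then gives the pointwise bound
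\[
|\hat a\hat b|^{*k}\le f^{*k/2}*g^{*k/2}.
\]
Also, $1_{\{|x|\le R/N\}}\le C_RN^{-2}|D_{[N/R]}(x)|^2$. Therefore
\begin{equation}\label{eq:Delta}
\Delta\le C_R\,\Theta^2\int K_N\,g^{*(l-k)},\qquad\Theta:=\sum_{|n|\le N}|r(n)r'(n)|^{k/2}.
\end{equation}

Put $U(M)=\sum_{|n|\le M}r'(n)^k$. Splitting $\Theta$ at $M=[\delta N]$, we get
\[
\Theta^2\le2L(N)U(M)+2\big(L(N)-L(M)\big)U(N).
\]
Evenness of $k$ also gives $MU(M)\le\int|D_{2M}|^2g^{*k}\le C\int K_Mg^{*k}$. By (\ref{eq:K}), and by (\ref{eq:KA}) applied to $X'$,
\[
U(M)\int K_N\,g^{*(l-k)}\le\frac{CN^2}M\int K_M\,g^{*l}\le\frac{CN^2}MA'(M)^2.
\]
The same holds with $M$ replaced by $N$. Substituting in (\ref{eq:Delta}),
\[
\Delta\le C_R\,NL(N)A'(N)^2\big(\delta^{2H-1}+o(1)\big).
\]
Let $N\to\infty$, then $\delta\to0$, and then $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:mixed}]
Apply Proposition \ref{Pro:ind}, taking for $h_{j,N}$ the kernels of $\mathbf Y_{N,S_2}$ at finitely many times, and for $g_{l,N}$ those of the other two blocks. Components in $S_1$ have order one, so no contraction condition arises for them. The diagonal parts of the LRD kernels are negligible in norm by Proposition \ref{Pro:local}(b).

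If a component in $S_2$ is diffusive and satisfies (\ref{eq:P}), the hypotheses follow from Theorem \ref{Thm:crit} and Lemma \ref{Lem:loc}. If it has even order, write $(a^{\otimes k})^\circ$ as $a^{\otimes k}$ minus a local kernel. Lemma \ref{Lem:even} handles the first term, and Lemma \ref{Lem:loc} handles the second because $A(N)\ge c\sqrt N$. Finally, a Gaussian limit with exponent $1/2$ is a standard Brownian motion.
\end{proof}

\subsection{Odd order case}\label{sec:odd}
Fix an odd $k\ge3$. We construct filters $a^{[d]}$ for $0\le d<1/2$, and we shall take $a=a^{[0]}$ and $b=a^{[H-1/2]}$. Each filter is a sum of pieces with narrow spectra. The product of $k-1$ copies of a ``carrier'' and one copy of a ``signal'' moves the spectrum of the signal to the origin. Because $k$ is odd, we can arrange that no other product is centered there.

\medskip\noindent\emph{Bands.}
Take a smooth $\varphi\ge0$, supported in $[-1,1]$, with $\sum_{q\in\Z}\varphi(\cdot-q)^2=1$. For $q\ge q_0$, with $q_0$ large, put
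\[
\omega_q=\exp(-2^{q-1}),\qquad m_q=\lceil\exp(2^{q+1})\rceil,\qquad\delta_q=m_q^{-3}.
\]
Let $\chi_q(x)=\varphi(\log_2\log(1/|x|)-q)$ for $0<|x|<1$, and $\chi_q(x)=0$ otherwise. It is supported in $1/m_q\le|x|\le\omega_q$, and $\sum_{q\ge q_0}\chi_q^2=1$ on a punctured neighborhood of $0$. Let $\psi_q$ be smooth, real, even and supported in $|x|\le\delta_q$, with $\int\psi_q^2=1$ and $|\psi_q|\le C\delta_q^{-1/2}$.

\medskip\noindent\emph{Frequencies.}
Give the labels $j=1,2,\dots$ nondecreasing levels $q(j)$, using each level $q\ge q_0$ exactly $q$ times. Thus $j\le q(j)^2$. Put $\eta_j=\frac12(2j+1)^{-k^2}$. Choose $\lambda_1,\lambda_2,\dots\in\T$ successively so that:
\begin{enumerate}[(i)]
\item $|\sum_{i\le j}n_i\lambda_i|\ge\eta_j$ for all integers $n_i$ with $n_j\ne0$ and $\sum|n_i|\le k^2$;
\item the four \emph{centers} $\pm\lambda_j,\pm(k-1)\lambda_j$ are more than $3\omega_{q(j)}$ apart, and lie more than $3\omega_{q(i)}$ from the centers of each label $i<j$.
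\end{enumerate}
This is possible, because (i) excludes a set of measure at most $1/(2\pi)$, and (ii) a set of measure at most $C\sum_{q\ge q_0}q\omega_q<1/2$.

\medskip\noindent\emph{Filters.}
For $q=q(j)$, let $\gamma_q=2^{(k-1)q}q^{-1/2}$. Define the carrier $c_j$ and the signal $s_j$ by
\[
\hat c_j(x+\lambda_j)=2^{-q}\psi_q(x),\qquad
\hat s_j\big(x-(k-1)\lambda_j\big)=-\ii\,\gamma_q\,\mathrm{sgn}(x)|x|^{-d}\chi_q(x).
\]
The \emph{pieces} of label $j$ are the sequences $c_j,s_j$ and their complex conjugates. Each has norm at most $C2^{-q}$, where $C$ may depend on $d$. Its transform is supported within a radius $\varrho\in\{\delta_q,\omega_q\}$ of its center, and is bounded by $C\varrho^{-3}$. By (ii), all pieces have disjoint spectra.

Let $p_q$ be the sum of the pieces of level $q$. It is real and belongs to $\ell^1$, with tails that are small uniformly in $d$. For integers $t_q$ increasing fast enough, the sequence $\tilde a=\sum_qp_q(\cdot-t_q)$ therefore satisfies, for all $d$ and $q$,
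\begin{equation}\label{eq:delay}
\sum_{i\le0}|\tilde a_i|\le1,\qquad\sum_{q'\ne q}\sum_{n=1}^{m_q}|p_{q'}(n+t_q-t_{q'})|\le1.
\end{equation}
Define $a^{[d]}_i=\tilde a_i1_{\{i\ge1\}}$.

Let $G_j^{[d]}$ be the sum of the $k$ tensor products of $k-1$ copies of $c_j$ and one copy of $s_j$, and of their $k$ conjugates, all pieces being delayed by $t_{q(j)}$. Put $G^{[d]}=\sum_jG_j^{[d]}$.

\begin{Lem}\label{Lem:res}
The kernel $((a^{[d]})^{\otimes k})^\circ-G^{[d]}$ is local.
\end{Lem}
\begin{proof}
By Proposition \ref{Pro:local} and (\ref{eq:delay}), it suffices to treat $\tilde a^{\otimes k}-G^{[d]}$. Expand $\tilde a^{\otimes k}$ into products of $k$ delayed pieces. Each product is local by Proposition \ref{Pro:local}(a).

In a given product, let $x_i$ be the number of factors $c_i$ minus the number of factors $\bar c_i$, and define $y_i$ in the same way for $s_i$. The centers add up to $\sum_i(x_i-(k-1)y_i)\lambda_i$. Suppose that all these coefficients vanish. Then the number of factors with label $i$ is at least $k|y_i|$ and has the parity of $ky_i$. Since $k$ is odd, some $y_i$ is nonzero. That label then accounts for all $k$ factors, and the product is one of the terms of $G_i^{[d]}$.

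Take any other product, and let $j$ be its largest label. By (i), the sum of its centers is at least $\eta_j$ away from $0$. If all its radii are at most $\eta_j/(2k)$, then $|D_N|\le C/\eta_j$ on the support of the convolution in (\ref{eq:spec}). Otherwise one factor has a transform bounded by $C\eta_j^{-3}$, and for large $j$ this factor does not have label $j$. In either case the product has $\|\cdot\|_*$-norm at most $C2^{-q(j)}\eta_j^{-3}$. There are at most $(4j)^k$ products with largest label $j$, and $q(j)\ge\sqrt j$. So the series converges absolutely in $\|\cdot\|_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:odd}]
The spectra of the pieces are disjoint, and the delays do not depend on $d$. With $e=d+d'<1$, we therefore have $\langle\Sigma_MG^{[d]},\Sigma_NG^{[d']}\rangle=\int D_M\overline{D_N}\,\Phi_e$, where
\[
\Phi_e=2k\sum_{q\ge q_0}\big(|\cdot|^{-e}\chi_q^2\big)*(\psi_q^2)^{*(k-1)}.
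\]
The function $\Phi_e$ is even, and is bounded outside any neighborhood of $0$. Only a bounded number of levels contribute at a given $x$, and for these $\delta_q\le C|x|^3$. Since $|\chi_q'(x)|\le C/|x|$, it follows that $\Phi_e(x)\sim2k|x|^{-e}$ as $x\to0$. Rescaling the integral gives, with $C_e>0$,
\begin{equation}\label{eq:GG}
N^{-1-e}\langle\Sigma_{[Ns]}G^{[d]},\Sigma_{[Nt]}G^{[d']}\rangle\longrightarrow C_e\big(s^{1+e}+t^{1+e}-|t-s|^{1+e}\big).
\end{equation}

The contribution of label $j$ to $\Phi_{2d}$ vanishes near $0$ and is at most $C|x|^{-2d}/q(j)$. Hence $\|\Sigma_NG_j^{[d]}\|$ is bounded for each fixed $j$, and $\max_j\|\Sigma_NG_j^{[d]}\|=o(N^{1/2+d})$. As operators, the $\Sigma_NG_j^{[d]}$ have mutually orthogonal ranges, and so do their adjoints. Thus $N^{-1/2-d}\Sigma_{[Nt]}G^{[d]}$ is primitive.

For $d>0$, Lemma \ref{Lem:res} and (\ref{eq:GG}) show that $a^{[d]}$ gives an LRD process with exponent $d+1/2$. For $d=0$, we have $N^{-1}\langle\Sigma_NG^{[0]},\Sigma_Ng\rangle\to0$ for finitely supported $g$. Indeed, this holds for each $G_j^{[0]}$, and Proposition \ref{Pro:local}(c) provides the summable bound $C2^{-q(j)}$. The same limit follows for every local $g$. By Lemma \ref{Lem:res} and (\ref{eq:GG}), the filter $a=a^{[0]}$ therefore gives a diffusive process.

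Now take $b=a^{[H-1/2]}$. By the above and Lemma \ref{Lem:loc}, the kernels of $Y_N$ and $Y_N'$ are all primitive. By Proposition \ref{Pro:ind}, the limit points are jointly Gaussian. The local part of the kernel of $X$ does not contribute to the limiting cross-covariance, by Lemma \ref{Lem:loc}. The local part of the kernel of $X'$ is negligible in norm. So (\ref{eq:GG}) with $e=H-1/2$ gives (\ref{eq:cross}), and the limit point is unique.
\end{proof}

\subsection{Tightness in $D[0,1]$}
\begin{proof}[Proof of Theorem \ref{Thm:weak}, part 1]
For an interval of integers $I\subset[1,N]$, write $\sum_{n\in I}X(n)/A(N)=Q_k(h_I)$. In all three cases, for large $N$,
\begin{equation}\label{eq:hI}
\|h_I\|^2\le C|I|/N,\qquad\iota(h_I)\le C(|I|/N)^{1/2}N^{-1/2}.
\end{equation}
In even order the first bound holds because $V(n)/n$ is nondecreasing. In the LRD case it follows from Potter's bounds. The second bound follows from the first and (\ref{eq:inf}).

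Write $\epsilon_i=\epsilon_i'+\epsilon_i''$, where $\epsilon_i'$ is the centered truncation of $\epsilon_i$ at $N^{1/(8k)}$. Condition (\ref{eq:tail}) gives
\begin{equation}\label{eq:tau}
\tau^2:=\sup_{x>0}x^2P(|\epsilon_0''|>x)=o\big((\log N)^{-2}\big),\qquad\|\epsilon_0''\|_2^2=o\big((\log N)^{-1}\big).
\end{equation}
Expand $Q_k(h_I)=\sum_{s=0}^k\binom ksU_I^{(s)}$, where $U_I^{(s)}$ uses $\epsilon''$ in the first $s$ indices and $\epsilon'$ in the others. By (\ref{eq:four}) with $\kappa=4N^{1/(4k)}$, and by (\ref{eq:hI}),
\begin{equation}\label{eq:U0}
\E|U_I^{(0)}|^4\le C(|I|/N)^{7/4}.
\end{equation}
So the term $s=0$ is tight, by Kolmogorov's criterion.

It remains to show that the terms $s\ge1$ tend to $0$ uniformly. Let $\mathcal D_p$ be the set of dyadic blocks of length $2^p$ in $[1,N]$. As in the Rademacher--Menshov inequality,
\[
\max_{n\le N}|U^{(s)}_{[1,n]}|\le\sum_{0\le p\le\log_2N}\ \max_{I\in\mathcal D_p}|U_I^{(s)}|.
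\]
We have $\sum_{I\in\mathcal D_p}\E|U_I^{(s)}|^2\le C\|\epsilon_0''\|_2^{2s}$. For $s\ge2$, the right side above thus has expectation at most $C\|\epsilon_0''\|_2^2\log N\to0$.

The term $s=1$ needs a finer bound. Let $\Gamma\subset\Z$ be an independent random set containing each point independently with probability $1/2$. Then $U_I^{(1)}$ is $2^k$ times the average over $\Gamma$ of the sum restricted to a first noise index in $\Gamma$ and all others outside $\Gamma$. For fixed $\Gamma$, this restricted sum is $\sum_{i\in\Gamma}\epsilon_i''z_i(I)$, where the $z_i(I)$ depend only on the noise outside $\Gamma$. Condition on that noise, fix $p$, and put
\[
w_i^2=\sum_{I\in\mathcal D_p}z_i(I)^2,\qquad v_I^2=\sum_{i\in\Gamma}z_i(I)^2,\qquad y=\tau\Big(\sum_{i\in\Gamma}w_i^2\Big)^{1/2}.
\]
Split $\epsilon_i''$ according to whether $|\epsilon_i''|w_i>y$, and center both parts. For $x>0$,
\[
\E[|\epsilon_0''|;|\epsilon_0''|>x]\le2\tau^2/x,\qquad\E[|\epsilon_0''|^4;|\epsilon_0''|\le x]\le2\tau^2x^2.
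\]
By the first bound, the large parts contribute at most $4y$ to the conditional expectation of the maximum over $I\in\mathcal D_p$. By the second, the conditional fourth moments of the sums of the small parts add up to at most $C(y^4+\|\epsilon_0''\|_2^4\sum_Iv_I^4)$.

Now remove the conditioning. By (\ref{eq:hI}), $\E y\le C\tau$. For independent random signs $\xi_i$ we have $\E v_I^4\le\E(\sum_{i\in\Gamma}\xi_iz_i(I))^4$. The sum here is a polynomial form whose symmetrized kernel is dominated by $|h_I|$, so it obeys (\ref{eq:U0}). Consequently
\[
\E\max_{I\in\mathcal D_p}|U_I^{(1)}|\le C\tau+C\|\epsilon_0''\|_2\,(2^p/N)^{3/16}.
\]
The sum over $p$ tends to $0$ by (\ref{eq:tau}).
\end{proof}

For part 2, we show that one noise variable can have a logarithmically large coefficient in a partial sum.

\begin{Lem}\label{Lem:spike}
Let $a=a^{[0]}$ be the filter of Section \ref{sec:odd}. Write $S_{m_q}=\epsilon_{-t_q}U_q+U_q'$, where $(U_q,U_q')$ does not involve $\epsilon_{-t_q}$. Then $\|U_q\|_2\ge c2^q$ for large $q$.
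\end{Lem}
\begin{proof}
Up to a constant factor, the kernel of $U_q$ is obtained from $\sum_{n=1}^{m_q}a_{n+t_q}T^na^{\otimes(k-1)}$ by deleting two kinds of entries. Those with an index equal to $t_q$ have norm at most $C\sum a_n^2$. Those with two equal indices have norm at most $C\|a\|$, by the bounded transform of $\{a_i^2\}$, as in Proposition \ref{Pro:local}(b). It thus suffices to prove that
\begin{equation}\label{eq:spike}
\int_\T|P_q|^2f^{*(k-1)}\ge c4^q,\qquad P_q(x):=\sum_{n=1}^{m_q}a_{n+t_q}e^{\ii nx}.
\end{equation}

For a label $j$ of level $q$, we have $s_j(n)=\gamma_qe^{-\ii(k-1)\lambda_jn}u(n)$, where $u(n)=\pi^{-1}\int_0^\pi\chi_q(y)\sin(ny)\,dy$. Here
\[
\sum_{n=1}^{m_q}u(n)=\frac1\pi\int_0^\pi\chi_q(y)\frac{\cos(y/2)-\cos((m_q+\frac12)y)}{2\sin(y/2)}\,dy\ge c2^q.
\]
Indeed, $\int_0^\pi\chi_q(y)\,dy/y$ is a constant multiple of $2^q$, and the oscillating term is $O(1)$ by integration by parts.

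Let $x$ lie within $k\delta_q$ of $(k-1)\lambda_j$. Since $\delta_qm_q^2\to0$, the piece $s_j$ contributes at least $c\gamma_q2^q$ in modulus to $P_q(x)$. Any other signal piece $s$ of level $q$ contributes $\int\hat s(y)D_{m_q}(x+y)\,dy$. This is $O(\gamma_q)$, because $|x+y|\ge\omega_q$ on the support of $\hat s$, by (ii). The carriers of level $q$ contribute $O(qm_q\delta_q^{1/2})$. The other levels contribute at most $1$, by (\ref{eq:delay}). Hence $|P_q(x)|\ge\gamma_q(c2^q-Cq)$.

Since $\|\hat a-\hat{\tilde a}\|_\infty\le1$, the function $f$ has mass at least $4^{-q}/2$ within $\delta_q$ of $\lambda_j$. So $f^{*(k-1)}$ has mass at least $c4^{-(k-1)q}$ within $k\delta_q$ of $(k-1)\lambda_j$. Summing over the $q$ disjoint arcs, and using $q\gamma_q^2=4^{(k-1)q}$, gives (\ref{eq:spike}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:weak}, part 2]
Sufficiency follows from part 1 and Theorem \ref{Thm:odd}. Suppose that (\ref{eq:tail}) fails. Then along some sequence $x\to\infty$,
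\[
p:=P(|\epsilon_0|>x)\ge c_0/(x\log x)^2.
\]
Let $N=[(x\log x)^2]$, and choose $q$ with $m_q\le\sqrt N<m_{q+1}$. By Lemma \ref{Lem:spike}, $x\|U_q\|_2\ge c\sqrt N$, while $\|U_q'\|_2^2\le Cm_q=o(N)$. By uniform integrability, $P(|U_q|\ge\|U_q\|_2/2)\ge2\beta$ for some fixed $\beta>0$. Hence, for a fixed $c_1>0$ and large $x$, the events
\[
E_n=\big\{|\epsilon_{n-t_q}|>x,\ |S_{n+m_q}-S_n|\ge c_1\sqrt N\big\}
\]
satisfy $P(E_n)\ge\beta p$. Also $P(E_n\cap E_{n'})\le p^2$ for $n\ne n'$.

Put $\theta=\min(\beta,c_0/4)$, so that $\theta/p\le N/2$. By Bonferroni's inequality, the union of the $E_n$ with $1\le n\le\theta/p$ has probability at least $\beta\theta/2-o(1)$. On this union, $Y_N$ has an increment bounded away from $0$ over a time interval of length at most $N^{-1/2}$. So $Y_N$ is not tight.
\end{proof}

Part 3 rests on large partial sums of the series defining $r(j)$. For a sequence $z$, put
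\[
M_z(j)=\sup_I\Big|\sum_{i\in I}z_iz_{i+j}\Big|,
\]
where $I$ runs over finite intervals. The first step of the next proof is a version of Menshov's divergence example with values $\pm1$; such systems are classical, see \cite{KS}. The second step was suggested by the ``ports'' of Ishizaka and Hiroshima \cite{IH}: one sequence selects a coordinate, and the other acts in the same way on every coordinate.

\begin{Lem}\label{Lem:port}
For every $R>0$ there are $t>0$ and a real, finitely supported $z$ with $\|z\|^2=2$, $\|\hat z\|_{L^4}\le2$ and
\[
t^2\,\#\{j\ge1:M_z(j)\ge t\}\ge R^2/4.
\]
\end{Lem}
\begin{proof}
\emph{Step 1.} Let $n$ be even, and put $\beta_l=1/(n\sin(\pi(l+\frac12)/n))$. The matrix $(\beta_{m-v})_{m,v=1}^n$ is orthogonal. This follows from $\sum_{l=0}^{n-1}\sin^{-2}(\pi(l+\frac12)/n)=n^2$ and the identity $\cot x-\cot y=\sin(y-x)/(\sin x\sin y)$.

Let $v$ be uniform on $\{1,\dots,n\}$. For each $m$, let $(\xi_{m,s})_{s=1}^n$ be an independent uniformly chosen vector of signs with sum zero. The $\ell=n^2$ variables
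\[
\zeta_{m,s}=\beta_{m-v}+\sqrt{1-1/n}\;\xi_{m,s}
\]
are orthogonal and bounded by $2$. Order them lexicographically. Their sum over one of the intervals $\{m\ge v\}$ and $\{m<v\}$ has modulus at least $cn\log n$.

Given these variables, draw independent signs $\phi_1,\dots,\phi_\ell$ with conditional means $\zeta/2$. They are orthonormal. For large $n$, Chebyshev's inequality shows that the event
\begin{equation}\label{eq:good}
\max_I\Big|\sum_{m\in I}\phi_m\Big|\ge R\sqrt\ell
\end{equation}
has probability at least $1/2$. The laws on $\{\pm1\}^\ell$ with orthogonal coordinates form a polytope with rational vertices, and the probability of (\ref{eq:good}) is maximal at a vertex. So we may assume that the $\phi_m$ are defined on a finite set $\Omega$ with the uniform measure.

\emph{Step 2.} Let $B=10\ell$. For $1\le l\le\ell$ and $\omega\in\Omega^\ell$, define sequences $u_l$ and $v_\omega$ by
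\[
u_l(mB^l)=\frac1{\sqrt2\,\ell}\quad(1\le m\le2\ell),\qquad
v_\omega\Big(\sum_{l=1}^\ell m_lB^l\Big)=(|\Omega|\ell)^{-\ell/2}\prod_{l=1}^\ell\phi_{m_l}(\omega_l)\quad(1\le m_l\le\ell),
\]
and by $0$ elsewhere. Orthonormality gives $\sum_\omega|\hat v_\omega|^2=1$. The functions $\ell|\hat u_l(\lambda)|^2=F_{2\ell}(B^l\lambda)$ are uncorrelated, with mean $1$ and second moment at most $2\ell$. So $\sum_l|\hat u_l|^2$ has mean $1$ and second moment at most $3$.

Let $z$ be the sum of translates of all these blocks, placed at very rapidly increasing positions, with the $u_l$ first. Then $\|z\|^2=2$. Only paired blocks contribute to $\int|\hat z|^4$, so
\[
\int|\hat z|^4\le2\int\Big(1+\sum_l|\hat u_l|^2\Big)^2\le12.
\]

Take $l$ and $\omega$ such that $\omega_l$ satisfies (\ref{eq:good}). Consider the $\ell^\ell$ distinct offsets $j=\sum_{l'\ne l}m_{l'}B^{l'}-hB^l$, where $1\le m_{l'}\le\ell$ and $0\le h<\ell$. For each of them, $u_l(mB^l)v_\omega(mB^l+j)$ is a fixed multiple of $\phi_{m-h}(\omega_l)$ when $1\le m-h\le\ell$. Its sum over a suitable interval therefore has modulus at least
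\[
t=R(2\ell)^{-1/2}(|\Omega|\ell)^{-\ell/2}.
\]
After the translations, different pairs $(l,\omega)$ give different positive lags of $z$. There are at least $\ell(|\Omega|\ell)^\ell/2$ such lags, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:weak}, part 3]
Let $a_1=a_2=1$. To the right of these two coefficients, place the sequences $4^{-\alpha}z_\alpha$, $\alpha\ge1$, on well separated intervals, where $z_\alpha$ comes from Lemma \ref{Lem:port} with $R=2\cdot32^\alpha$. Then $\hat a\in L^4$ and $r(1)>0$. The process of order two has covariance $\frac12(r(n)^2-\sum_ia_i^2a_{i+n}^2)$. This is absolutely summable, with sum $\sum_{n\ge1}r(n)^2>0$, so the process is diffusive.

For each $\alpha$ there are $t>0$ and a set $\mathcal J$ of $K$ positive lags such that $Kt^2\ge4^\alpha$ and, for every $j\in\mathcal J$, $|\sum_{i\in I_j}a_ia_{i+j}|\ge t$ for some finite interval $I_j$ of positive integers.

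Let the noise be symmetric, equal to $\pm x_\alpha$ with total probability $2^{-\alpha}x_\alpha^{-2}$ for each $\alpha$, and equal to $0$ otherwise. Its variance is $1$. The increasing sequence $x_\alpha\ge1$ is chosen so large that the estimates below hold. Fix $\alpha$, and write $x=x_\alpha$, $p=2^{-\alpha}x^{-2}$ and $N=[x^4t^2]$.

In $\sum_{n\in s+I_j}X(n)$, the coefficient of $\epsilon_s\epsilon_{s-j}$ has modulus at least $t$. Given $|\epsilon_s|=|\epsilon_{s-j}|=x$, the remaining terms have $L^2$ norm at most $C_\alpha x$, where $C_\alpha$ does not depend on the law of the noise. For large $x$, the event
\[
E_{s,j}=\Big\{|\epsilon_s|=|\epsilon_{s-j}|=x,\ \Big|\sum_{n\in s+I_j}X(n)\Big|\ge\sqrt N/2\Big\}
\]
thus has probability between $p^2/2$ and $p^2$.

Let $j\in\mathcal J$ and $1\le s\le1/(4Kp^2)$, and note that $1/(4Kp^2)\le x^4t^2/4$. As $x\to\infty$, the probabilities of these events add up to at least $1/8-o(1)$. Intersections of two events with disjoint pairs $\{s,s-j\}$ have total probability at most $1/32$. The other pairwise intersections have total probability $O(Kp)$. For large $x$, the union of the $E_{s,j}$ therefore has probability at least $1/16$, and all the $I_j$ lie in $[1,\sqrt N]$. On this union, $Y_N$ has an increment bounded away from $0$ over a time interval of length at most $N^{-1/2}$. Letting $\alpha\to\infty$ shows that $Y_N$ is not tight.
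\end{proof}

\end{document}
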